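# Myopic Sensing When the Best Channel Is Blocked

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses some of $n$ independent and statistically identical two-state Markov channels in each slot, and earns one unit for each channel found in the good state. When the states are positively correlated over time, it is known to be optimal always to sense the most promising channels. We ask whether the second most promising channel is likewise better than the third, and so on, when later choices may also be forced to be poor. We show that all policies can be realized on one probability space on which the cumulative reward is, at every time, monotone in the ranks of the channels sensed. Moreover, one worse choice never costs more than one unit. This solves a game in which a jammer blocks channels and the user faces a random matroid constraint on the rest: the myopic strategies form a saddle point under finite horizon, discounted and average reward criteria. Matroids are exactly the constraints for which this always holds. For negatively correlated channels, where myopic sensing need not maximize the total reward, we show that it is a saddle point of the contest between odd and even slots, for every $n$.

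## I. Introduction

Consider a sender with $n$ channels, each moving between a good state ($1$) and a bad state ($0$) as an independent Markov chain with transition probabilities $p_{ij}$. The sender learns the state of a channel only by sensing it. At any time it can therefore *rank* the channels by their conditional probabilities of being good, with rank $1$ the most promising. The myopic policy always senses rank $1$.

Zhao, Krishnamachari and Liu [2] found the round-robin structure of this policy and proved it optimal for $n=2$. Ahmad, Liu, Javidi, Zhao and Krishnamachari [1] proved it optimal for all $n$ when $p_{11}\ge p_{01}$, and gave a four-channel counterexample when $p_{11}<p_{01}$. Ahmad and Liu [3] extended the positive result to sensing $k$ channels per slot.

In several applications, however, rank $1$ may be out of reach. A receiver may be asleep, a radio may be unable to reach a channel, or an opponent may block the channel that the sender wants. Anti-jamming is named as an application in [1], although no opponent appears in that model. This leads to the following question.

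*Is a better-ranked channel always the better choice, whatever ranks the user will be confined to later?*

The answer is not evident, because information can now hurt. If an opponent is going to take away the best channels, then finding out which ones they are helps the opponent.

In this paper we show that the answer is yes when $p_{11}>p_{01}$, and we draw several consequences.

1. Under a single coupling of all policies, a policy whose ranks are never worse than another's is never behind it in cumulative reward. In general, with one channel sensed per slot, it trails by at most the number of slots in which its rank was worse (Theorem 1).
2. Against a jammer with an arbitrary time-varying budget, and under random matroid constraints, the myopic strategies form a saddle point (Theorem 2). The positive-correlation theorems of [1] and [3] are the case of no jammer and a uniform matroid. To our knowledge, even the case of one sensor, no jammer and independent channel outages is new.
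3. For every constraint that is not a matroid, myopic sensing is suboptimal in some two-slot instance (Theorem 3).
4. When $p_{11}<p_{01}$, myopic sensing solves a zero-sum game between two users who take alternate slots (Theorem 4).

The proofs in [1] and [3] use backward induction. They compare first moves that are followed by unconstrained myopic play, on a common sample path of the channels. That comparison fails for general continuations (Example 1). We instead represent beliefs as particles on a line, and drive all policies by the same stacks of random instructions, a device due to Diaconis and Fulton [8].

Section II gives the model and Section III describes the myopic strategies. Section IV proves monotonicity in rank, and Section V applies it to blocking. Sections VI and VII treat negative correlation and the infinite horizon. Section VIII discusses related work and Section IX concludes.

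## II. Problem Formulation

Write $[h]=\{1,\dots,h\}$, with $[0]=\emptyset$. The channel states $s_i(t)\in\{0,1\}$, $i\in[n]$, $t\ge1$, are independent Markov chains with arbitrary initial probabilities $\omega_i(1)=P(s_i(1)=1)$. All channels have the same transition probabilities $p_{01}(t),p_{11}(t)$ from slot $t$ to slot $t+1$. These may depend on $t$. Sensing is error-free.

Given the past actions and observations, the current states are independent. We write $\omega_i(t)$ for the conditional probability that $s_i(t)=1$, and call it the *belief* of channel $i$. With

$$\tau_t(\omega)=\omega\,p_{11}(t)+(1-\omega)\,p_{01}(t),$$

the beliefs evolve by

$$\omega_i(t+1)=\begin{cases}\tau_t(s_i(t)) & \text{if } i \text{ is sensed in slot } t,\\ \tau_t(\omega_i(t)) & \text{otherwise.}\end{cases}\tag{1}$$

A *constraint* is a nonempty family of subsets of $[n]$, called feasible sets, that is closed under taking subsets. It is a *matroid* if, whenever $A$ and $B$ are feasible and $|B|>|A|$, some element of $B\setminus A$ can be added to $A$ without losing feasibility. In a matroid, all maximal feasible subsets of a given set have the same size.

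Slot $t$ has a jamming budget $m_t\in\{0,\dots,n\}$ and a matroid $M_t$, and proceeds as follows.

1. The jammer blocks at most $m_t$ channels.
2. The elements of $M_t$ are assigned to the channels by a fresh, uniformly random bijection, called the *placement*.
3. The user sees the blocked set and the placement, and senses a feasible set of unblocked channels. It earns $\xi_t$, the number of these channels that are good.

Both players see all actions and sensing outcomes. Neither sees the state of an unsensed channel, and blocking does not affect the states. Strategies may be randomized and may depend on the whole history. The sequence $(m_t,M_t)$ is exogenous. It may be deterministic or random, provided that it is independent of the channels, the placements and the players' randomization.

Any random matroid that is drawn afresh in each slot, with a law invariant under relabeling the channels, fits this description. Some examples follow.

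- *Free choice.* Any $k$ channels may be sensed, as in [1] and [3].
- *Outages.* Each channel is independently unreachable with probability $q$, and any $k$ reachable channels may be sensed.
- *Several radios.* Each radio independently reaches each channel with probability $q$, and can sense one channel that it reaches. The feasible sets form a transversal matroid.
- *Spatial multiplexing.* The channels receive i.i.d. signature vectors, and the sensed channels must have linearly independent signatures.

Let $K_t=\xi_1+\dots+\xi_t$, with $K_0=0$. The user chooses a strategy $\pi$ to maximize, and the jammer a strategy $\gamma$ to minimize, one of

$$\text{(P1)}\ \ E^{\pi,\gamma}\sum_{t=1}^T\beta^{t-1}\xi_t,\qquad \text{(P2)}\ \ E^{\pi,\gamma}\sum_{t=1}^\infty\beta^{t-1}\xi_t,\qquad \text{(P3)}\ \ \liminf_{T\to\infty}\frac1T E^{\pi,\gamma}K_T.$$

Here $0\le\beta\le1$ in (P1) and $0\le\beta<1$ in (P2). Summation by parts gives

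$$\sum_{t=1}^T\beta^{t-1}\xi_t=\sum_{t=1}^{T-1}(\beta^{t-1}-\beta^t)K_t+\beta^{T-1}K_T,\tag{2}$$

so the discounted reward is nondecreasing in each $K_t$.

## III. Ranks and the Myopic Strategies

### A. The Ordered List

When $p_{11}(t)>p_{01}(t)$, the map $\tau_t$ is increasing, and the channels can be kept in order of decreasing belief by the rule of [2], [3]. Sort them initially. After each slot, move those found good to the front and those found bad to the back, otherwise preserving their order. The *rank* of a channel is its position in this list.

A *schedule* is a sequence $\mathbf R=(R_1,R_2,\dots)$, where $R_t\subseteq[n]$ is the set of ranks sensed in slot $t$. A *policy* chooses $R_t$ using the earlier outcomes and auxiliary randomness independent of the channels. Every pair of strategies in the game defines a policy, with the budgets, matroids and placements supplied by the auxiliary randomness.

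To compare two sets of ranks, define

$$\delta(R,R')=\max_{0\le h\le n}\bigl(|R'\cap[h]|-|R\cap[h]|\bigr)\ \ge 0 .$$

Thus $\delta(R,R')=0$ means that $R$ contains at least as many of the top $h$ ranks as $R'$ does, for every $h$. For single ranks, $\delta(\{r\},\{r'\})$ is $1$ if $r'<r$ and is $0$ otherwise.

### B. The Myopic Strategies

The *myopic user* $\pi^*$ scans the unblocked channels in list order, and keeps each one whose addition preserves feasibility. By the greedy theorem for matroids [10], [11], this maximizes the expected reward in the current slot. The *myopic jammer* $\gamma^*$ blocks ranks $1,\dots,m_t$. Neither strategy needs the values of the transition probabilities.

The following example shows why a new coupling is needed.

**Example 1.** Let five channels be frozen in the states $(0,1,1,0,1)$, in list order. Sensing ranks $3,2,3$ in turn gives the outcomes $1,0,0$. Sensing ranks $4,2,3$ gives $0,1,1$. The first schedule starts on a better-ranked channel that is good, the second starts on a worse-ranked channel that is bad, and their later ranks agree. Nevertheless the second earns more.

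## IV. Monotonicity in Rank in the Case of $p_{11}>p_{01}$

We make the following assumption in this section and the next.

**Assumption 1.** For every $t$, $p_{11}(t)>p_{01}(t)$.

If instead $p_{11}\equiv p_{01}$, observations say nothing about the future and the slots decouple.

**Theorem 1.** *Under Assumption 1, for any initial beliefs, there is a probability space that assigns sensing outcomes to all schedules simultaneously. The outcomes in slot $t$ depend on the schedule only through $R_1,\dots,R_t$, and the following hold.*

*(i) Every policy, run on these outcomes with independent auxiliary randomness, produces actions and observations with the same joint law as on the Markov channels.*

*(ii) Almost surely, for all schedules $\mathbf R,\mathbf R'$ and all $t$,*

$$K_t(\mathbf R')\le K_t(\mathbf R)+\sum_{s=1}^t\delta(R_s,R'_s).\tag{3}$$

Since (3) holds for all schedules at once, it also holds for schedules chosen adaptively. It can be an equality. For example, on two frozen channels with beliefs $1$ and $0$, rank $1$ always earns one unit and rank $2$ earns nothing.

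We first construct the space and then prove three lemmas. The first gives part (i), and the other two give part (ii).

**Coordinates.** Regard each $\tau_t$ as an increasing affine bijection of $\mathbb R$. Let $\phi_1$ be the identity, and set

$$\phi_{t+1}=\tau_t\circ\phi_t,\qquad a_t=\phi_t^{-1}(0),\qquad b_t=\phi_t^{-1}(1).$$

Because $\phi_{t+1}([a_t,b_t])=\tau_t([0,1])\subseteq[0,1]$, we have

$$[0,1]=[a_1,b_1]\subseteq[a_2,b_2]\subseteq\cdots.\tag{4}$$

In the coordinate $\phi_t^{-1}(\omega_i(t))$, rule (1) says that an unsensed channel stays where it is. A sensed channel moves to $b_t$ if it is good and to $a_t$ if it is bad.

**Stacks.** Call the numbers $\omega_i(1)$, $a_t$ and $b_t$ *sites*. By (4), each interval $[a_t,b_t]$ contains finitely many distinct sites. An *edge* is a pair of consecutive sites, and $\mathcal E_t$ is the set of edges inside $[a_t,b_t]$.

At each site $v$ with two neighbors $v^-<v<v^+$, place an infinite stack of arrows. Each arrow points up, to $v^+$, with probability $(v-v^-)/(v^+-v^-)$. Otherwise it points down, to $v^-$. All arrows are independent. These stacks are the probability space.

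**Running a schedule.** Channel $i$ is a particle that starts at $\omega_i(1)$. In slot $t$, determine the particles whose ranks are in $R_t$, and release them one at a time in rank order. A released particle repeatedly reads the first unread arrow at its current site and follows it, until it is at $a_t$ or $b_t$. If it starts at one of these endpoints, it does not move. The outcome is "good" if it ends at $b_t$ and "bad" if it ends at $a_t$. The list is then updated as in Section III.

Each schedule is run on its own copy of the same stacks. By (4), all particles lie in $[a_t,b_t]$ throughout slots $1,\dots,t$. Hence the list is in order of decreasing position at the start of every slot.

**Lemma 1.** *Almost surely, every walk of every schedule terminates, and part (i) of Theorem 1 holds.*

*Proof.* Almost surely, each stack contains infinitely many arrows of each direction. Suppose that on this event a walk in slot $t$ does not terminate. It then visits some site infinitely often, hence also both neighbors of that site, and so on. It therefore reaches an endpoint, a contradiction.

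Now fix a policy. The site at which the next arrow is read is determined by the auxiliary randomness and the arrows already read. Conditional on these, the next arrow has the original distribution for its site, since it is unread and all arrows are independent. That distribution has mean displacement zero.

A particle released from $x$ in slot $t$ therefore performs a bounded martingale. Conditional on everything that happened before its release, it ends at $b_t$ with probability

$$\frac{x-a_t}{b_t-a_t}=\phi_t(x).$$

By (1) and induction on $t$, $\phi_t(x)$ is the belief computed from the outcomes of the earlier slots. So, given the past, the outcomes in slot $t$ are independent Bernoulli variables whose parameters are the beliefs. The same is true on the Markov channels, which proves (i). ∎

For an edge $e$, let $H_e(t)$ be the number of particles at or above the upper site of $e$ at the end of slot $t$. Let $H_e(0)$ be the initial number. Unprimed quantities refer to $\mathbf R$ and primed quantities to $\mathbf R'$.

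**Lemma 2.** *For $e\in\mathcal E_t$,*

$$H_e(t)=H_e(t-1)-\bigl|R_t\cap[H_e(t-1)]\bigr|+\xi_t .$$

*For $e\notin\mathcal E_t$, we have $H_e(t)=H'_e(t)$.*

*Proof.* At the start of slot $t$, the particles above $e$ are exactly those of ranks $1,\dots,H_e(t-1)$. The first two terms count those among them that are not released. If $e\in\mathcal E_t$, a released particle ends above $e$ exactly when its outcome is good. If $e\notin\mathcal E_t$, then all particles in both runs lie on the same side of $e$. ∎

The next lemma is where the common stacks are used.

**Lemma 3.** *For any two schedules and any $t\ge1$, some edge $e\in\mathcal E_t$ satisfies $H_e(t)\ge H'_e(t)$.*

*Proof.* Let $a_t=v_0<v_1<\dots<v_L=b_t$ be the sites in $[a_t,b_t]$, and let $e_j=\{v_{j-1},v_j\}$. Let $u_j$ and $d_j$ be the numbers of up and down arrows read at $v_j$ during slots $1,\dots,t$.

In slot $s$, arrows are read only at sites strictly between $a_s$ and $b_s$. By (4), no arrow has yet been read at $v_0$ or $v_L$. Hence

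$$u_0=u'_0=0,\qquad d_L=d'_L=0 .$$

Counting the crossings of $e_j$ gives

$$H_{e_j}(t)=H_{e_j}(0)+u_{j-1}-d_j,$$

and the same identity holds in the primed run, with the same initial value.

Suppose that $H'_{e_j}(t)>H_{e_j}(t)$ for every $j$. Then

$$d_j-d'_j>u_{j-1}-u'_{j-1},\qquad j=1,\dots,L.\tag{5}$$

If $u_{j-1}\ge u'_{j-1}$, then (5) gives $d_j>d'_j$. Both runs read initial segments of the same stack at $v_j$, so the unprimed run has read the longer segment. Therefore $u_j\ge u'_j$.

Starting from $u_0=u'_0$ and repeating this step, we obtain $d_L>d'_L$, a contradiction. ∎

*Proof of Theorem 1.* Only (ii) remains. Put $\delta_t=\delta(R_t,R'_t)$ and

$$C_t=K_t-K'_t+\sum_{s=1}^t\delta_s .$$

We show by induction on $t$ that

$$C_t\ge0\qquad\text{and}\qquad H_e(t)-H'_e(t)\le C_t\ \text{ for every edge } e.\tag{6}$$

Both statements hold at $t=0$. Assume that they hold at $t-1$, and fix $e\in\mathcal E_t$. Write $h=H_e(t-1)$ and $h'=H'_e(t-1)$.

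The function $g(j)=j-|R_t\cap[j]|$ has increments $0$ or $1$. By the induction hypothesis,

$$g(h)-g(h')\le\max(h-h',0)\le C_{t-1}.$$

By the definition of $\delta_t$, we have $h'-|R'_t\cap[h']|\ge g(h')-\delta_t$. Applying Lemma 2 to both runs gives

$$H_e(t)-H'_e(t)\le g(h)-g(h')+\delta_t+\xi_t-\xi'_t\le C_{t-1}+\delta_t+\xi_t-\xi'_t=C_t .$$

This holds for every $e\in\mathcal E_t$. By Lemma 3, the left side is nonnegative for at least one such edge, so $C_t\ge0$. For $e\notin\mathcal E_t$, the difference $H_e(t)-H'_e(t)$ is zero and hence at most $C_t$.

This proves (6), and the inequality $C_t\ge0$ is (3). ∎

Combining (2) with (3), applied in both directions, answers the question of Section I.

**Corollary 1.** *Let $J(r_1,\dots,r_T)$ be the expected discounted reward of sensing rank $r_t$ in slot $t$. Under Assumption 1, $J$ is nonincreasing in each argument. Changing $r_t$ alone changes $J$ by at most $\beta^{t-1}$.*

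## V. Optimality of the Myopic Strategies under Blocking

### A. The Saddle Point

**Theorem 2.** *Under Assumption 1, for any user strategy $\pi$ and jammer strategy $\gamma$, the three plays $(\pi,\gamma^*)$, $(\pi^*,\gamma^*)$ and $(\pi^*,\gamma)$ can be coupled so that, almost surely,*

$$K_t^{\pi,\gamma^*}\le K_t^{\pi^*,\gamma^*}\le K_t^{\pi^*,\gamma}\qquad\text{for all }t.\tag{7}$$

*Thus $(\pi^*,\gamma^*)$ is a saddle point for (P1), and for the expectation of any bounded measurable nondecreasing function of $(K_1,K_2,\dots)$. In particular, $\pi^*$ is optimal when there is no jammer.*

*Proof.* Run all three plays on the space of Theorem 1, with the same sequence $(m_t,M_t)$.

We couple the placements as follows. After the jammer moves, number the channels $1,\dots,n$ by taking first the unblocked channels in list order and then the blocked ones. Let $\sigma_t$ be a fresh uniform permutation of $[n]$, shared by the three plays. Assign element $j$ of $M_t$ to the channel numbered $\sigma_t(j)$. In each play this placement is uniform given the past and the jammer's move. By Theorem 1(i), each play therefore has the correct law.

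In terms of these numbers, the three plays face the same matroid $\sigma_t(M_t)$. Let $G_t$ be the set obtained by scanning $1,\dots,n$ greedily in this matroid. For each $h$, the set $G_t\cap[h]$ is a maximal feasible subset of $[h]$. Hence every feasible set $I$ satisfies

$$|I\cap[h]|\le|G_t\cap[h]|\qquad\text{for all }h.\tag{8}$$

Under $\gamma^*$, the unblocked channel numbered $j$ has rank $m_t+j$. The play $(\pi^*,\gamma^*)$ therefore senses the ranks

$$R^*_t=\{m_t+j:\ j\in G_t\cap[n-m_t]\}.$$

The play $(\pi,\gamma^*)$ senses $R_t=\{m_t+j:j\in I\}$ for some feasible $I\subseteq[n-m_t]$. By (8), $\delta(R^*_t,R_t)=0$. Inequality (3) now gives the left half of (7).

In the play $(\pi^*,\gamma)$, at least $n-m_t$ channels are unblocked. So the user senses every channel whose number $j$ lies in $G_t\cap[n-m_t]$, and possibly others. At most $m_t$ blocked channels precede such a channel in the list, so its rank is at most $m_t+j$. The set $R_t$ of sensed ranks thus satisfies $\delta(R_t,R^*_t)=0$, and (3) gives the right half of (7).

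The remaining statements follow by taking expectations and using (2). ∎

For example, the same pair of strategies solves the game in which the user must deliver a given number of packets by a deadline.

### B. Two Counterexamples

For a general constraint, call a policy myopic if it always senses a feasible set of largest total belief. The next theorem shows that the matroid hypothesis cannot be weakened, even when this one-slot problem is solved exactly.

**Theorem 3.** *Let $M$ be a constraint that is not a matroid. Use $M$ in both slots of a problem with $T=2$, $\beta=1$ and no jammer. There are initial beliefs and transition probabilities $0<p_{01}<p_{11}<1$ for which every myopic policy is strictly suboptimal.*

*Proof.* We begin with a standard reduction of the exchange axiom. Choose feasible sets $A,B$ with $|B|=|A|+1$ such that no element of $B\setminus A$ can be added to $A$, and with $|A\setminus B|$ as small as possible. Then $A\not\subseteq B$. Pick $i\in A\setminus B$ and put $I=A\setminus\{i\}$.

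Apply minimality to $I$ and an $|A|$-element subset of $B$ containing $A\cap B$. It shows that $I\cup\{j\}$ is feasible for some $j\in B\setminus A$. Applying minimality to $I\cup\{j\}$ and $B$ gives another $j'\in B\setminus A$ with $I\cup\{j,j'\}$ feasible. After renaming $i,j,j'$ as $1,2,3$,

$$I\cup\{1\}\text{ and }I\cup\{2,3\}\text{ are feasible},\qquad I\cup\{1,2\}\text{ and }I\cup\{1,3\}\text{ are not}.$$

First take $p_{11}=1$ and $p_{01}=0$. For small $y>0$, give belief $1$ to the channels in $I$, belief $x=2y+y^2$ to channel $1$, belief $y$ to channels $2$ and $3$, and belief $0$ to the rest.

Condition on the first placement being the identity, an event of positive probability. A myopic policy then senses $I\cup\{1\}$, possibly together with channels of belief $0$. Those extra channels give neither reward nor information.

Let $f(z_1,z_2,z_3)$ be the largest expected reward in slot $2$, averaged over the placement, when channels $1,2,3$ have beliefs $z_1,z_2,z_3$ and the other beliefs are as above. This function is symmetric and Lipschitz. Put $D=f(1,0,0)-f(0,0,0)$. The myopic policy earns

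$$|I|+x+xf(1,y,y)+(1-x)f(0,y,y)=|I|+2y(1+D)+f(0,y,y)+O(y^2).$$

Sensing $I\cup\{2,3\}$ instead earns

$$|I|+2y+E f\bigl(x,s_2(1),s_3(1)\bigr)=|I|+2y(1+D)+f(2y,0,0)+O(y^2).$$

By symmetry,

$$f(2y,0,0)-f(0,y,y)=\tfrac12f(2y,0,0)+\tfrac12f(0,2y,0)-f(y,y,0).$$

For each placement, the largest feasible weight is a convex function of the beliefs. So each placement contributes a nonnegative term to the average on the right. For the identity placement, this term is $(|I|+2y)-(|I|+y)=y$.

The alternative action therefore gains at least $y/n!-O(y^2)$, which is positive for small $y$. With $y$ fixed, the two-slot values are continuous in $p_{01}$ and $p_{11}$, and the myopic first action does not depend on them. The strict inequality thus persists for some $0<p_{01}<p_{11}<1$. ∎

The fresh placement in each slot cannot be dropped either.

**Example 2.** Take four frozen channels of belief $1/2$, with $T=2$, $\beta=1$ and no jammer. In both slots, allow any set of at most two channels except $\{1,2\}$. This is a matroid. Sensing $\{3,4\}$ first leads to an expected second reward of $11/8$, while sensing $\{1,3\}$ first leads to $3/2$. If the beliefs of channels $3$ and $4$ are raised slightly, then $\{3,4\}$ is the unique myopic action and is suboptimal.

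## VI. The Case of $p_{11}<p_{01}$

With constant transition probabilities $p_{11}<p_{01}$, the counterexample of [1] rules out Corollary 1. Theorem 1 nevertheless identifies a problem that myopic sensing solves exactly, for every $n$.

Let two users take turns. One senses a channel in each odd slot, the other senses a channel in each even slot, and both see all actions and outcomes. There is no blocking. Each wishes to outscore the other, so the odd user maximizes, and the even user minimizes,

$$E\Bigl[\sum_{t\le T,\ t\text{ odd}}\beta^{t-1}\xi_t-\sum_{t\le T,\ t\text{ even}}\beta^{t-1}\xi_t\Bigr].\tag{9}$$

**Theorem 4.** *Let $p_{11}<p_{01}$. For all $n$, $T$, $0\le\beta\le1$ and initial beliefs, it is a saddle point of (9) for each user to sense a channel of largest belief.*

*Proof.* Define $\tilde s_i(t)=s_i(t)$ for odd $t$, and $\tilde s_i(t)=1-s_i(t)$ for even $t$. These are independent Markov chains, with

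$$\bigl(\tilde p_{11}(t),\tilde p_{01}(t)\bigr)=\begin{cases}(1-p_{11},\,1-p_{01}) & t\text{ odd},\\ (p_{01},\,p_{11}) & t\text{ even}.\end{cases}$$

They satisfy Assumption 1. If $\tilde\xi_t$ is the reward on the new channels, then (9) differs from $E\sum_{t\le T}\beta^{t-1}\tilde\xi_t$ by a constant.

In the list of the new channels, the myopic odd user senses rank $1$ and the myopic even user senses rank $n$. Ties do not matter, because particles at the same site are interchangeable. A deviation by the odd user can only worsen the ranks in the schedule $(1,n,1,n,\dots)$, and a deviation by the even user can only improve them. The result follows from (2) and (3). ∎

This also says something about the single user of [1]. If that user departs from myopic sensing only in slots of one parity, then its expected gain in those slots is at most its expected gain in the others.

## VII. Infinite Horizon

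Because (7) holds at all times on one probability space, the infinite horizon requires no vanishing discount argument.

**Theorem 5.** *Under Assumption 1, $(\pi^*,\gamma^*)$ is a saddle point for (P2) and (P3). If the transition probabilities are constant and the pairs $(m_t,M_t)$ are i.i.d., then $U=\lim_T T^{-1}E^{\pi^*,\gamma^*}K_T$ exists, and for all $\pi,\gamma$,*

$$\limsup_{T\to\infty}\frac1TE^{\pi,\gamma^*}K_T\le U\le\liminf_{T\to\infty}\frac1TE^{\pi^*,\gamma}K_T .$$

*Proof.* The reward in (P2) equals $(1-\beta)\sum_t\beta^{t-1}K_t$. Both saddle point statements thus follow from (7).

Under the additional hypotheses, the rank sets $R^*_t$ are i.i.d. and independent of the channels. The vector of true states, written in list order, is then a time-homogeneous Markov chain on $\{0,1\}^n$, and the expected reward in a slot is a function of its state. Cesàro limits exist for every finite Markov chain, so $U$ exists. The inequalities follow from (7). ∎

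We can now estimate how much jamming removes the benefit of channel memory. For $m=0$, throughput bounds of this kind appear in [2].

**Proposition 1.** *Suppose that any one unblocked channel may be sensed and that $m_t\equiv m<n$. Let the transition probabilities be constant, with $\lambda=p_{11}-p_{01}\in(0,1)$, and let $\omega_o=p_{01}/(1-\lambda)$ be the stationary probability of the good state. Then the value of the game satisfies*

$$\frac{\omega_o(1-\lambda^{n-m})}{1-\omega_o\lambda^{n-m}}\le U\le\frac{\omega_o}{1-(1-\omega_o)\lambda^{m+1}} .$$

*Proof.* Under $(\pi^*,\gamma^*)$ the user always senses rank $m+1$. A channel found good moves to rank $1$, and returns to rank $m+1$ after exactly $m$ further successes. So, except after the first $m$ successes, the channel sensed just after a success was last seen good, at least $m+1$ slots earlier. Its belief lies in $[\omega_o,\ \omega_o+(1-\omega_o)\lambda^{m+1}]$.

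Symmetrically, except after the first $n-m-1$ failures, the channel sensed just after a failure has belief in $[\omega_o-\omega_o\lambda^{n-m},\ \omega_o]$.

Let $w_t$ be the belief of the channel sensed in slot $t$. For all but at most $n-1$ values of $t$,

$$\omega_o-(1-\xi_t)\,\omega_o\lambda^{n-m}\le w_{t+1}\le\omega_o+\xi_t(1-\omega_o)\lambda^{m+1}.$$

Average over $t$, take expectations, and use $Ew_t=E\xi_t$. In the limit, both $w_{t+1}$ and $\xi_t$ are replaced by $U$. Rearranging gives the bounds. ∎

In particular, $U\le\omega_o+\lambda^{m+1}$. Blocking $(1-\lambda)^{-1}\ln(1/\epsilon)$ channels therefore holds the user to at most $\omega_o+\epsilon$, however large $n$ is.

## VIII. Discussion and Related Work

Without blocking, the model is a restless bandit in the sense of Whittle [13]. Beyond [1]–[3], sufficient conditions for myopic optimality are known when only some of the sensed channels can be used [4], and when the channels have more than two states [5]. A risk-sensitive criterion is treated in [14]. In these works the user may always sense the top of the list. Theorem 1 instead compares policies that may both stay away from the top. Its error term plays the role of the extra unit of reward in [1, Lemma 3], which compensates for shifting the round-robin order by one place.

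Johnston, Keslassy and Modiano [7] showed that probing the second-best channel can be preferable when the user may transmit on a channel it has not probed. Monotonicity in rank thus depends on the reward being earned on the sensed channels.

Bandits with intermittently available arms were studied by Dayanik, Powell and Yamazaki [15], who showed that no index policy is optimal in every instance. Mehta, Meshram, Kaza and Merchant [6] considered hidden two-state arms with availability constraints. They obtained threshold and indexability results for single arms, and compared index and myopic policies numerically. Theorem 2 gives an exact solution for identical arms with symmetric availability.

Several ingredients of our proofs are classical:

- Realizing a two-point martingale step as an exit from an interval is the simplest Skorokhod embedding.
- Stacks of instructions attached to sites come from [8]. Holmes and Salisbury [9] used such stacks to compare walks on the line.
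- Inequality (8) is Gale's [10].
- Coupling random availability by permuting symmetric components appears in the queueing work of Tassiulas and Ephremides [12].

What is new here is the use of stacks in belief space, together with the invariant (6), which links particle positions to ranks and rewards.

Our results assume that blocking is visible and that the budgets are exogenous. They do not cover a hidden jammer, a jammer that sees the true states, or a player who allocates a total energy budget adaptively.

## IX. Conclusion

For identical, positively correlated two-state channels, the ranking by belief orders all sensing choices, whatever ranks are used afterwards. As a result, myopic sensing remains optimal under random outages, under random matroid constraints, and in the minimax sense against a jammer that blocks channels. No larger class of constraints has this property. For negatively correlated channels, the same coupling shows that myopic sensing is a saddle point when two users compete in alternate slots.
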